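\documentclass[11pt]{article}
\usepackage[a4paper, margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{makecell,booktabs}
\usepackage[linesnumbered,algoruled,lined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\EQcg}{\mathrm{EQ1}^{c}_{g}}

\title{Achieving Equitability with One Dollar Each for Globally Nonnegative Subadditive Valuations and Sign-Consistent Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the subsidy needed to allocate $m$ indivisible items equitably among $n$ agents whose valuations may be non-monotone, with marginal values in $[-1,1]$. In general, this subsidy grows linearly with $m$. We prove that one dollar per agent, and $n-1$ in total, suffices in two settings. In the first, the agents have possibly different subadditive valuations, and each agent values the set of all items nonnegatively. In the second, no bundle is positive for one agent and negative for another. The second setting includes arbitrary identical valuations, where the outcome is also envy-free. The bound is tight in both settings, and the allocation can be computed in polynomial time with value queries.

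Both results come from a stronger statement for these two settings. If the items are placed on a cycle, there is an allocation into arcs, in any prescribed cyclic order of the agents, in which the inequity between any two agents is eliminated by adding or deleting a single item. We do not settle whether a single deletion (EQ1) always suffices. Finally, we show that the first result fails for supermodular valuations, and that its cycle cannot be replaced by a path.
\end{abstract}

\section{Introduction}
An allocation is \textit{equitable} (EQ) if all agents obtain the same value. Indivisible items rarely permit this, but a third party can close the remaining gaps with money, called a \textit{subsidy}. Suppose that no item changes the value of any bundle by more than one dollar. Wang and Wei \cite{WW} showed that a total subsidy of $n-1$ is sufficient, and sometimes necessary, if the $n$ agents agree on which items are goods and which are chores. They also showed that without such agreement, the subsidy can be as large as the number $m$ of items.

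These two bounds have different causes. The bound $n-1$ is the cost of indivisibility, and it already appears with a single item. The bound $m$ comes from disagreement: if one agent likes every item and the others dislike every item, cutting the items into small pieces does not help. Many natural valuations lie between these extremes. Consider firms that share a portfolio of projects, where each firm has its own subadditive revenue and its own additive cost. The profit of a firm is subadditive, a project may raise or lower it depending on the other projects, and some bundles make a loss. It is reasonable to assume only that the whole portfolio makes no loss for any firm. Such valuations are called \textit{globally nonnegative} \cite{BV}.

For this class, Barman and Verma \cite{BV} obtained approximate envy-freeness, but their equitability results require the valuations to be identical or nonnegative on every bundle. Hosseini et al.\ \cite{HHSY} proved that allocations that are equitable up to one item (EQ1) exist for several subclasses, and left the general subadditive case open. To our knowledge, no bound on the inequity that is independent of $m$ has appeared for this class when $n\ge 3$. We therefore address the following questions:
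\begin{quote}
\textit{How much must agents with non-monotone valuations agree for the subsidy to be independent of the number of items? When it is, does one dollar per agent still suffice, and can the allocation be found efficiently?}
\end{quote}

\subsection{Our Contribution}
\begin{table}[tb]
\centering\small
\begin{tabular}{c|c|c}
\toprule
Valuations & Earlier Work & This Paper\\
\midrule
\makecell{Subadditive, all $v_i(M)\ge 0$\\ (or superadditive, all $v_i(M)\le 0$)} & \makecell{$n-1$ if identical, if $n=2$, or\\ if submodular (supermodular) \cite{HHSY}} & $n-1$ (Thm \ref{thm:sub})\\
\midrule
Sign-consistent & \makecell{$n-1$ if all are nonnegative\\ or all are nonpositive \cite{HHSY}} & $n-1$ (Thm \ref{thm:sign})\\
\midrule
Identical, otherwise arbitrary & $O(n)$, by rounding \cite{AK} & $n-1$ (Coro \ref{cor:identical})\\
\midrule
Supermodular, all $v_i(M)\ge 0$ & EQ1 may not exist \cite{HHSY} & \makecell{at least $m/20$\\ for $n=3$ (Prop \ref{prop:super})}\\
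\bottomrule
\end{tabular}
\caption{The worst-case total subsidy for EQ, where $M$ is the set of all items and marginal values lie in $[-1,1]$. Our upper bounds are tight and are attained in polynomial time.}
\label{tab:results}
\end{table}

Our results are summarized in Table \ref{tab:results}. We show that EQ can be achieved by paying at most one dollar to each agent, and at most $n-1$ in total, in each of the following settings:
\begin{itemize}
\item Every valuation is subadditive and globally nonnegative (Theorem \ref{thm:sub}). All $n$ valuations may be different. The only consequence of subadditivity that we use is that two disjoint negative bundles have a negative union.
\item The valuations are \textit{sign-consistent}: no bundle is positive for one agent and negative for another (Theorem \ref{thm:sign}). In particular, for arbitrary identical valuations, one dollar each gives both equitability and envy-freeness.
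\end{itemize}
In both settings, the allocation is \textit{equitable up to one edit} (EQE1), where an edit adds or deletes one item. It is contiguous on any given cycle of the items, follows any given cyclic order of the agents, and is computed in polynomial time from $O(nm^2)$ value queries. The same proofs give a second allocation that is equitable after deleting at most one item from each of the two bundles being compared. They also give exactly equitable divisions of a divisible circle (Corollary \ref{cor:pie}).

We complement the first result with two lower bounds for three agents with globally nonnegative valuations:
\begin{itemize}
\item Supermodular valuations may require a subsidy of $\Omega(m)$ (Proposition \ref{prop:super}).
\item If bundles must be contiguous on a \textit{path}, even additive valuations may require a subsidy of $\Omega(m)$ (Proposition \ref{prop:path}). Thus Theorem \ref{thm:sub} cannot be obtained by the usual method of lining up the items arbitrarily and rounding a connected division of a segment.
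\end{itemize}

Our proof works with the space of all arcs of the cycle, which is an annulus. Instead of one bundle, each agent holds a closed loop of arcs that winds around this annulus, along which her value is nearly constant. The mountain climbing lemma lets the agents traverse their loops so that their arcs always lie end to end. If no fair allocation exists, arcs that initially fall short of covering the cycle continue to do so as the loops move from one value to the next. Each of our two hypotheses lets us move the loops far enough to contradict this.

\subsection{Related Work}
Subsidies for envy-freeness were studied by Halpern and Shah \cite{HS}. For additive valuations, one dollar per agent suffices for goods \cite{BDNSV} and for mixed goods and chores \cite{LMS}. Dupr\'e la Tour and Suzuki \cite{DS} bound the subsidy for envy-freeness under nonnegative or nonpositive valuations. Aziz \cite{Aziz} considered equitability with monetary transfers. Our model is that of Wang and Wei \cite{WW}.

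The closest results concern approximate equitability without money. For nonnegative valuations, Barman and Verma \cite{BV} introduced equitability up to $k$ edits and obtained it for $k=3$, and Bil\`o, Loebl and Vinci \cite{BLV} obtained equitability up to one deletion from each bundle. Hosseini et al.\ \cite{HHSY} strengthened this to EQ1, by a procedure that searches over subsets of the remaining items. They also obtained EQ1 for globally nonnegative valuations that are submodular, doubly monotone, or identical and subadditive, and for any two globally nonnegative valuations. Since EQ1 implies EQE1, their fairness guarantee is stronger than ours in those classes, although it is not required to be contiguous. Suksompong \cite{Suk} obtained contiguous allocations of additive goods whose inequity is at most the largest item value. Barman \cite{Bar} studies approximately equitable partitions for a single set function under combinatorial constraints.

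For a divisible segment, connected equitable divisions exist for nonnegative valuations and some related classes \cite{BSV}. Avvakumov and Karasev \cite{AK} proved that they exist for arbitrary identical continuous valuations. Rounding their division as in \cite{BV} gives a constant subsidy per agent, so for identical valuations our contribution is the optimal constant and an elementary proof.

Several of our tools are known. Lemma \ref{lem:mountain} is the mountain climbing lemma with its usual parity proof \cite{Whit,GPY}. The sweep in Section \ref{sec:sweep} is essentially a path in the Reeb graph of a valuation \cite{Reeb}. Searching over consecutive intervals at a guessed common value was used in \cite{BV}.

\section{Preliminaries}
Let $N=\{1,\dots,n\}$ be the set of agents and $M=\{e_1,\dots,e_m\}$ the set of items, where $n\ge2$ and $m\ge1$. Agent $i$ has a valuation $v_i:2^M\to\mathbb R$ with $v_i(\emptyset)=0$, accessed by value queries. In every statement about subsidy, we assume that $|v_i(S\cup\{e\})-v_i(S)|\le1$ for all $i$, $S$ and $e$. The other statements do not need this scaling. An allocation ${\bf A}=(A_1,\dots,A_n)$ is a partition of $M$ into possibly empty bundles.

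A valuation $v$ is \textit{subadditive} if $v(S\cup T)\le v(S)+v(T)$ for all \textit{disjoint} $S,T$, and \textit{superadditive} if $-v$ is subadditive. As in \cite{BV,HHSY}, the restriction to disjoint sets permits negative values. It is \textit{globally nonnegative} if $v(M)\ge0$. Our two hypotheses involve only signs.

\begin{definition}[Sign-subadditivity]
A valuation $v$ is sign-subadditive if $v(M)\ge0$, and $v(S\cup T)<0$ for all disjoint $S,T$ with $v(S)<0$ and $v(T)<0$.
\end{definition}

Every globally nonnegative subadditive valuation is sign-subadditive, and so is every nonnegative valuation.

\begin{definition}[Sign-consistency]
The valuations $v_1,\dots,v_n$ are sign-consistent if there are no agents $i,j$ and bundle $S$ with $v_i(S)>0>v_j(S)$.
\end{definition}

Place the items on a cycle in the order $e_1,\dots,e_m$, and read their indices modulo $m$. Both the items and the agents may be numbered arbitrarily.

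\begin{definition}[Arcs and Tilings]
For integers $s\le t\le s+m$, the arc $(s,t)$ represents the bundle $\{e_{s+1},\dots,e_t\}$ and has length $t-s$. A tiling is a sequence of integers $s_0\le s_1\le\dots\le s_n=s_0+m$. It allocates the arc $(s_{i-1},s_i)$ to agent $i$.
\end{definition}

\subsection{Fairness Notions}
\begin{definition}[Fairness with Payment]
Let $\boldsymbol p\in\mathbb R_{\ge0}^n$, and call $\sum_ip_i$ its subsidy. The pair $({\bf A},\boldsymbol p)$ is equitable (EQ) if $v_i(A_i)+p_i$ is the same for all $i$. It is envy-free (EF) if $v_i(A_i)+p_i\ge v_i(A_j)+p_j$ for all $i,j$.
\end{definition}

\begin{definition}[Relaxations of Equitability]
Suppose that for all agents $i\ne j$ there are bundles $B_i,B_j$ with $v_i(B_i)\ge v_j(B_j)$. The allocation ${\bf A}$ is
\begin{itemize}
\item EQE1 \cite{BV} if they can always be chosen with $|A_i\triangle B_i|+|A_j\triangle B_j|\le1$;
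\item $\EQcg$ \cite{BLV} if they can always be obtained by deleting at most one item from $A_i$ and at most one from $A_j$, respectively;
\item EQ1 if they can always be obtained from $A_i$ and $A_j$ by at most one deletion in total.
\end{itemize}
\end{definition}

The \textit{gap} of ${\bf A}$ is $\max_iv_i(A_i)-\min_iv_i(A_i)$. The cheapest payments that make ${\bf A}$ equitable are $p_i=\max_jv_j(A_j)-v_i(A_i)$ \cite[Lemma 1]{WW}. The largest of them equals the gap, and the smallest is zero. One edit changes a value by at most one, which gives the following lemma.

\begin{lemma}\label{lem:pay}
Every EQE1 allocation can be made EQ by paying at most one dollar to each agent and at most $n-1$ in total.
\end{lemma}

\section{Lower Bounds on Subsidy}
The bound $n-1$ cannot be improved even for identical additive valuations: it is required by one good of value $1$, and by $n-1$ chores of value $-1$ \cite{WW}. In this section, we give two examples in which the subsidy grows with $m$ although every valuation is globally nonnegative.

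\subsection{When Any Allocation Can Be Chosen}
Hosseini et al.\ \cite{HHSY} showed that EQ1 can fail for supermodular valuations. The following example shows that it can fail by a linear amount.

\begin{proposition}\label{prop:super}
For every $m$, there are three supermodular valuations with $v_i(M)>0$ for which EQ requires a subsidy of at least $m/20$.
\end{proposition}
\begin{proof}
Let $v_1(S)=v_2(S)=\max\{-|S|/4,\ |S|-3m/4\}$ and $v_3(S)=|S|$. These are convex functions of $|S|$, so they are supermodular. Consider an allocation with gap $D$. By symmetry, assume that $|A_2|\le m/2$, so that $v_2(A_2)=-|A_2|/4$. Comparing agents 3 and 2 gives $|A_2|+|A_3|\le4D$. Comparing agents 1 and 2 gives $D\ge v_1(A_1)\ge m/4-|A_2|-|A_3|\ge m/4-4D$.
\end{proof}

Two of these agents are identical and the third has additive goods. Hence Theorem \ref{thm:sign} below does not survive the addition of one agent who disagrees on signs.

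\subsection{When Bundles Are Contiguous on a Path}
\begin{proposition}\label{prop:path}
For every $m$ divisible by three, there are three additive valuations with $v_i(M)>0$ such that every allocation into intervals of the path $e_1,\dots,e_m$, in any order of the agents, requires a subsidy of at least $m/648$.
\end{proposition}
\begin{proof}
Let $m=3k$ and $\delta=1/48$, and split the path into three blocks of $k$ items. An item of the first, second and third block is worth $(2\delta,-3\delta,2\delta)$ to agent 1, $(-\delta,6\delta,-\delta)$ to agent 2, and $(1,1,1)$ to agent 3.

First, suppose that agents 1 and 2 split the whole path into two intervals and obtain values $a$ and $b$. By symmetry, agent 1 receives the first $x$ items. For $0\le y\le k$, the pair $(a,b)/\delta$ equals $(2y,4k+y)$ if $x=y$, equals $(3y-k,6y-k)$ if $x=2k-y$, and equals $(2y-k,y-k)$ if $x=2k+y$. In each case,
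\[
\max\{|a-b|,\,-a,\,-b\}\ge\delta k/2 .
\]

Next, take an allocation into three intervals with gap $D$. No interval is worth more than $2\delta k$ to agent 1, so $|A_3|\le2\delta k+D$. Since $v_3(A_3)\ge0$, agents 1 and 2 both have value at least $-D$. Merging $A_3$ into an adjacent interval changes one of their values by at most $6\delta|A_3|$. Therefore $\delta k/2\le D+6\delta(2\delta k+D)$, which gives $D\ge k/216$.
\end{proof}

\section{Equitability on a Cycle}
In this section, the valuations are arbitrary. We first present the algorithm, which searches for a tiling with a simple certificate of fairness. We then develop the tools used in Sections \ref{sec:sub} and \ref{sec:sign} to show that the search succeeds.

\subsection{Certified Tilings}
Regard $(s,t)$ as a point of the plane, and call $t-s$ its length. Identifying $(s,t)$ with $(s+m,t+m)$ turns the plane into a cylinder $\mathcal C$. The arcs are the lattice points of the annulus $\mathcal A=\{0\le t-s\le m\}$. Those on its \textit{bottom} circle represent $\emptyset$, and those on its \textit{top} circle represent $M$. We use coordinates in the plane, while connectivity and separation always refer to $\mathcal C$.

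Two arcs are \textit{neighbors} if they differ by one in exactly one coordinate. The segment between them is a \textit{link}. The links cut $\mathcal A$ into \textit{cells}, which are unit squares or, along the two boundary circles, half squares. For each agent, we designate one endpoint of every link as its \textit{head}, using one of the following rules throughout:
\begin{itemize}
\item \textbf{Rule V:} the head is the endpoint of larger value to the agent, with ties broken arbitrarily.
\item \textbf{Rule L:} the head is the longer endpoint.
\end{itemize}
Rule V will give EQE1 and the subsidy bound, and Rule L will give $\EQcg$.

Fix an agent $i$ and a number $\theta$. A link \textit{straddles} $\theta$ if $\theta$ lies weakly between the values of its endpoints. A corner of a cell $Q$ is \textit{$\theta$-critical in $Q$} if its value is $\theta$, or if it is the head of a link of $Q$ that straddles $\theta$. The graph $G_i(\theta)$ has as vertices the arcs that are $\theta$-critical in some cell. Two corners that are $\theta$-critical in the same cell are joined by an edge, drawn as a straight segment. Thus an arc $z$ is a vertex of $G_i(\theta)$ exactly when $v_i(z)=\theta$ or
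\begin{equation}\label{eq:vertex}
\begin{aligned}
&v_i(z)\ge\theta\ge v_i(z')\text{ for some neighbor }z' &&\text{(Rule V)},\\
&\theta\text{ is weakly between }v_i(z)\text{ and }v_i(z')\text{ for some shorter neighbor }z' &&\text{(Rule L)}.
\end{aligned}
\end{equation}

\begin{definition}[Certified Tiling]
A tiling is certified if one of the following holds for some $\theta$.
\begin{itemize}
\item[(C1)] Every agent $i$ receives a vertex of $G_i(\theta)$.
\item[(C2)] Rule V is used, and there is an agent $p$ such that every $i\ne p$ receives a vertex of $G_i(\theta)$, $v_p(A_p)\le\theta$, and some neighbor $z$ of the arc of $p$ has $v_p(z)\ge\max_{i\ne p}v_i(A_i)$.
\end{itemize}
\end{definition}

Let $\Theta$ be the set of all values that the agents assign to arcs. Note that $0\in\Theta$.

\begin{algorithm}[tb]
\caption{Cycle Algorithm}\label{alg:cycle}
\KwIn{Valuations $v_1,\dots,v_n$, and Rule V or Rule L}
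\KwOut{A certified tiling, if one exists}
Query the value of every arc for every agent, and compute $\Theta$\;
\ForEach{$\theta\in\Theta$}{
Let $F_i$ be the vertex set of $G_i(\theta)$ for each $i\in N$\;
\lIf{some tiling gives each $i$ an arc in $F_i$}{\Return it}
\If{Rule V is used}{
\ForEach{agent $p$ and arc $b$ with $v_p(b)\le\theta$}{
Let $T$ be the largest value of $v_p$ on a neighbor of $b$\;
\If{some tiling gives $b$ to $p$ and each $i\ne p$ an arc in $F_i$ of value at most $T$}{\Return it\;}
}}}
\end{algorithm}

\begin{lemma}\label{lem:cert}
(1) A certified tiling is EQE1 under Rule V and $\EQcg$ under Rule L, and each required edit replaces an arc by a neighbor.
(2) If a certified tiling exists, Algorithm \ref{alg:cycle} finds one in polynomial time with $O(nm^2)$ value queries.
(3) The set of valuation profiles that admit a certified tiling is closed.
\end{lemma}
\begin{proof}
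For (1), consider Rule V and agents with $v_i(A_i)<v_j(A_j)$. If $i$ is the agent $p$ of (C2), she uses the neighbor $z$. Otherwise $v_j(A_j)>v_i(A_i)\ge\theta$, so $j$ is not the agent $p$ either. By \eqref{eq:vertex}, the arc of $j$ has a neighbor that she values at most $\theta\le v_i(A_i)$. Under Rule L, each agent can reach a value at least $\theta$, and also a value at most $\theta$, by keeping her arc or passing to a shorter neighbor.

For (2), the numbers $\theta$ that certify a given tiling form a finite union of closed bounded intervals with endpoints in $\Theta$. So it suffices to try $\theta\in\Theta$, and $|\Theta|=O(nm^2)$. Each test in the algorithm prescribes a list of admissible arcs for every agent. For each of the $m$ choices of $s_0$, this is a reachability problem in a graph with $n+1$ layers of $m+1$ nodes.

For (3), there are finitely many tilings up to translation, and each certificate is a finite system of weak inequalities in the values and $\theta$. Since $\theta\in[\min\Theta,\max\Theta]$, the claim follows by passing to a subsequence.
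\end{proof}

The next lemma handles the case in which $n$ consecutive arcs jump past an exact tiling in a single step.

\begin{lemma}\label{lem:twist}
Let $(s_0,\dots,s_n)$ and $(s'_0,\dots,s'_n)$ be integer tuples such that, for every $i$, the points $(s_{i-1},s_i)$ and $(s'_{i-1},s'_i)$ are equal or adjacent vertices of $G_i(\theta)$ in the plane. If $s_n=s'_0+m$ and $s'_n=s_0+m$, then a certified tiling exists.
\end{lemma}
\begin{proof}
If $s_j=s'_j$ for some $j$, then $(s_0,\dots,s_j,s'_{j+1},\dots,s'_n)$ is a tiling that satisfies (C1). Otherwise, the two arcs of each agent $i$ are opposite corners of a cell $Q_i$, and both are $\theta$-critical in $Q_i$. Call the remaining one or two corners of $Q_i$ \textit{spare}. A spare corner is a neighbor of both arcs, and it equals $(s_{i-1},s'_i)$ or $(s'_{i-1},s_i)$. Accordingly, it is the arc of agent $i$ in the tiling
\[
(s_0,\dots,s_{i-1},s'_i,\dots,s'_n)\qquad\text{or}\qquad(s'_0,\dots,s'_{i-1},s_i,\dots,s_n),
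\]
where every other agent receives one of her two arcs. If a spare corner of some $Q_i$ is $\theta$-critical in $Q_i$, this tiling satisfies (C1). So assume that none is.

\textbf{Case 1: Rule L.} Since $s'_0-s_0=-(s'_n-s_n)$, some $i$ has $s'_{i-1}-s_{i-1}=-(s'_i-s_i)$. The lengths of her two arcs differ by two. The shorter arc is not the head of any link of $Q_i$, so its value is $\theta$. Then the spare corners are heads of links that straddle $\theta$, a contradiction.

\textbf{Case 2: Rule V.} Among the $2n$ arcs, let $z$ have the largest value to its owner, and let $p$ be that owner. Some spare corner $b$ of $Q_p$ has $v_p(b)\le\theta$. Indeed, if $v_p(z)>\theta$, then $z$ is the head of a link of $Q_p$ that straddles $\theta$, and we take its other endpoint. If $v_p(z)=\theta$, then a spare corner of larger value would be $\theta$-critical. The tiling that gives $b$ to $p$ satisfies (C2).
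\end{proof}

Since a tiling can be read starting from any agent, Lemma \ref{lem:twist} also holds for every cyclic shift of the agents.

\subsection{Loops of Arcs}
\begin{lemma}[Mountain Climbing]\label{lem:mountain}
For $j=1,\dots,r$, let $a_j:\{0,\dots,L_j\}\to\{0,\dots,H\}$ change by at most one in each step, with $a_j(0)=0$ and $a_j(L_j)=H$. Then one can move a tuple $(x_1,\dots,x_r)$ from $(0,\dots,0)$ to $(L_1,\dots,L_r)$, changing each coordinate by at most one in each step, so that $a_1(x_1)=\dots=a_r(x_r)$ throughout.
\end{lemma}
\begin{proof}
The case $H=0$ is trivial. By induction, it suffices to treat $r=2$. One coordinate can cross a constant stretch while the other waits, so we may assume that all steps of $a_1,a_2$ are $\pm1$. Form a graph on the pairs with $a_1(x_1)=a_2(x_2)$, joining two pairs if both coordinates differ by one. A pair has degree $u_1u_2+d_1d_2$, where $u_j$ and $d_j$ count the indices next to $x_j$ with higher and lower value. If some $x_j$ is an interior local extremum, the degree is even. If some $x_j$ is interior and is not a local extremum, the common value is strictly between $0$ and $H$. Then the other coordinate is also interior, and the degree is two. The only remaining pairs are $(0,0)$ and $(L_1,L_2)$. They have degree one, so they lie in the same component.
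\end{proof}

A \textit{clock} is a map $a:\mathbb Z\to\mathbb Z$ that changes by at most one in each step and satisfies $a(\tau+P)=a(\tau)+D$ for some positive integers $P,D$ and all $\tau$. Clocks are surjective, and a composition of clocks is a clock.

\begin{lemma}\label{lem:sync}
For any clocks $a,b$, there are clocks $\varphi,\psi$ with $a\circ\varphi=b\circ\psi$.
\end{lemma}
\begin{proof}
Let $a$ and $b$ have parameters $(P,D)$ and $(P',D')$, and let $H=PP'$. Each clock has a stretch that goes from $0$ to $H$ within $[0,H]$. Apply Lemma \ref{lem:mountain} to these stretches. For each $h\in\{0,\dots,H\}$, record the pair of arguments at the first moment when the common value is $h$. For some $h<h'$, the recorded pairs differ by $(qP,q'P')$ with integers $q,q'$. Then $qD=q'D'=h'-h>0$. Repeating the motion between these two moments periodically defines $\varphi$ and $\psi$.
\end{proof}

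A \textit{loop} is a pair $\Lambda=(s,t)$ of clocks with bounded difference. Joining its consecutive points $(s(\tau),t(\tau))$ by segments gives a closed curve on $\mathcal C$. This curve is \textit{essential}, meaning that it winds around $\mathcal C$ a nonzero number of times. A loop \textit{lies in} $G_i(\theta)$ if its points are vertices and its nonstationary steps are edges. The \textit{bottom loop} is $\tau\mapsto(\tau,\tau)$, and the \textit{top loop} is $\tau\mapsto(\tau,\tau+m)$.

\begin{definition}[Trains]
A train of loops $\Lambda_1,\dots,\Lambda_r$ is a tuple of clocks $(s_0,\dots,s_r)$ such that, for each $i$, $(s_{i-1},s_i)=\Lambda_i\circ\varphi_i$ for some clock $\varphi_i$. A sequence $(\Lambda_1,\dots,\Lambda_n)$ is short if it has a train with $s_n-s_0<m$ at all times.
\end{definition}

In a train, $(s_{i-1},s_i)$ visits every point of $\Lambda_i$, and $(s_0,s_r)$ is itself a loop. We can \textit{append} any loop $(a,b)$ to a train: choose clocks with $s_r\circ\varphi=a\circ\psi$ by Lemma \ref{lem:sync}, and take $(s_0\circ\varphi,\dots,s_r\circ\varphi,b\circ\psi)$. In particular, every sequence of loops has a train.

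Let $\gamma,\gamma'$ be disjoint essential closed curves on $\mathcal C$, not necessarily simple. We say that $\gamma$ is \textit{below} (\textit{above}) $\gamma'$ if it can be joined, avoiding $\gamma'$, to the end of $\mathcal C$ where the length tends to $-\infty$ ($+\infty$). Write $\min\gamma$ and $\max\gamma$ for the extreme lengths on $\gamma$.

\begin{lemma}\label{lem:order}
For such curves, the following are equivalent: $\gamma$ is below $\gamma'$; $\gamma$ is not above $\gamma'$; $\gamma'$ is above $\gamma$; $\min\gamma<\min\gamma'$; $\max\gamma<\max\gamma'$.
\end{lemma}
\begin{proof}
An essential curve separates the two ends of $\mathcal C$, so no curve is both below and above it. A ray from an extreme point of $\gamma$ shows that $\gamma$ is below $\gamma'$ if $\min\gamma\le\min\gamma'$, and above $\gamma'$ if $\max\gamma\ge\max\gamma'$. Hence $\min\gamma\le\min\gamma'$ forces $\max\gamma<\max\gamma'$. This makes $\gamma'$ above $\gamma$, which in turn forces $\min\gamma<\min\gamma'$. So all five statements hold in this case. If $\min\gamma>\min\gamma'$, exchanging the curves shows that all five fail.
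\end{proof}

The following lemma is the key step, and it is where the cycle is needed.

\begin{lemma}[Exchange]\label{lem:exchange}
Suppose that no certified tiling exists. For each $i$, let $\Lambda_i$ and $\Lambda'_i$ be loops that lie in the same component of $G_i(\theta)$. If $(\Lambda_1,\dots,\Lambda_n)$ is short, then so are $(\Lambda'_1,\dots,\Lambda'_n)$ and all cyclic shifts of $(\Lambda_1,\dots,\Lambda_n)$.
\end{lemma}
\begin{proof}
We show that $(\Lambda_2,\dots,\Lambda_n,\Lambda'_1)$ is short. The argument applies to every cyclic shift of the agents. Repeating it $n$ times gives the first claim, and taking $\Lambda'_i=\Lambda_i$ gives the second.

Let $(s_0,\dots,s_n)$ be a train of $\Lambda_1,\dots,\Lambda_n$ with $s_n-s_0<m$. The loop $\Gamma=(s_n-m,s_1)$ consists of the arcs that agents $2,\dots,n$ leave for agent 1.

First, we claim that $\Gamma$ is disjoint from the drawing of $G_1(\theta)$. If a lattice point of $\Gamma$ is a vertex of $G_1(\theta)$, then $(s_n-m,s_1,\dots,s_n)$ satisfies (C1) at that time. The only other way to meet is that a step of $\Gamma$ and an edge of $G_1(\theta)$ are the two diagonals of a square. Write $x_i$ and $x'_i$ for the values of $s_i$ before and after this step. The edge then joins $(x'_n-m,x_1)$ to $(x_n-m,x'_1)$, and Lemma \ref{lem:twist} applies to
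\[
(x'_n-m,x_1,\dots,x_n)\qquad\text{and}\qquad(x_n-m,x'_1,\dots,x'_n).
\]
Both cases give a certified tiling, which proves the claim.

At every time, $(s_0,s_1)$ is shorter than $(s_n-m,s_1)$. Thus $\min\Lambda_1<\min\Gamma$, and $\Lambda_1$ is below $\Gamma$ by Lemma \ref{lem:order}. The component containing $\Lambda_1$ avoids $\Gamma$, so $\Lambda'_1$ is also below $\Gamma$. Therefore $\max\Lambda'_1<\max\Gamma$.

Next, append $\Lambda'_1$ to the train $(s_1,\dots,s_n)$, obtaining a train $(t_1,\dots,t_{n+1})$. At a time when $(t_n-m,t_1)$ is a longest point of $\Gamma$, we have
\[
t_{n+1}-t_1\le(m-\max\Gamma)+\max\Lambda'_1<m.
\]
The difference $t_{n+1}-t_1$ changes by at most two in each step. It never equals $m$, as this would give (C1). If it moved between $m-1$ and $m+1$ in one step, then $t_1$ and $t_{n+1}$ would move in opposite directions, and Lemma \ref{lem:twist} would apply to the agents in the order $2,\dots,n,1$. Hence it is always less than $m$.
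\end{proof}

\subsection{Moving the Loops between Values}\label{sec:sweep}
We now connect the bottom loop of each agent to her top loop. Fix an agent $i$. Triangulate $\mathcal A$ by adding one diagonal to each square. If some diagonal of the square joins two arcs of negative value, choose such a diagonal. In all cases, let the choice depend only on the signs at the corners. Let $f_i:\mathcal A\to\mathbb R$ extend $v_i$ linearly on each triangle.

A \textit{separator} is the midpoint of two consecutive elements of $\Theta$. The level set of $f_i$ at a separator avoids all lattice points and both boundary circles. It is therefore a finite disjoint union of simple closed polygons, which we call \textit{contours}. List the essential contours of all separators from bottom to top as $\gamma_1,\dots,\gamma_L$. Let $\gamma_0$ and $\gamma_{L+1}$ be the bottom and top circles.

For $1\le k\le L$, traverse $\gamma_k$ so that it winds in the direction $(m,m)$, and record the head of each link that it crosses. Consecutive links lie in a common cell, so this defines a loop $\Sigma_k$. Let $\Sigma_0$ and $\Sigma_{L+1}$ be the bottom and top loops.

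For $0\le k\le L$, let $R_k$ be the closed region between $\gamma_k$ and $\gamma_{k+1}$, with the open discs bounded by inessential contours removed. It is an annulus with finitely many disjoint holes, and its interior is connected and meets no contour. So $f_i(R_k)$ lies in the closed interval between two consecutive separators, where we allow $\pm\infty$ at the two extremes. Let $\theta_k$ be the unique element of $\Theta$ in this interval.

\begin{lemma}[Sweep]\label{lem:sweep}
We have $\theta_0=0$ and $\theta_L=v_i(M)$. For $1\le k\le L$, the numbers $\theta_{k-1},\theta_k$ are the two elements of $\Theta$ next to the separator of $\gamma_k$. For $0\le k\le L$, the loops $\Sigma_k$ and $\Sigma_{k+1}$ lie in one component $K_k$ of $G_i(\theta_k)$.
\end{lemma}
\begin{proof}
The first claim follows from the values on the boundary circles. The second holds because $f_i$ exceeds the separator on exactly one side of a contour.

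Every link that meets $R_k$ straddles $\theta_k$. Indeed, if both endpoints had larger values, then $f_i$ would exceed the separator above $\theta_k$ on the whole link. The case of smaller values is symmetric. It follows that $\Sigma_k$ and $\Sigma_{k+1}$ lie in $G_i(\theta_k)$; for a boundary loop, this holds because its points have value $\theta_k$.

Finally, join $\gamma_k$ to $\gamma_{k+1}$ by a polygonal path in $R_k$. Choose each end on a link, or at a lattice point in the case of a boundary circle, and let the rest of the path be in general position. Record the heads of the links that it meets, using the lattice point itself at a boundary end. Consecutive records are $\theta_k$-critical in a common cell. They form a walk in $G_i(\theta_k)$ from $\Sigma_k$ to $\Sigma_{k+1}$.
\end{proof}

We call $0,\dots,L$ the \textit{positions} of agent $i$, and $\theta_k$ the \textit{level} of position $k$. The levels need not be monotone, and all these objects depend on the agent.

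For the rest of this section, suppose that no certified tiling exists. A \textit{state} assigns a position to each agent so that all levels are equal. Choose a loop in the component of each agent's position, and call the state \textit{short} if this sequence of loops is short. By Lemma \ref{lem:exchange}, the choice does not matter. We note two properties.
\begin{itemize}
\item[(S1)] If a state is short, then so is any state in which each position differs by at most one. This is because the components of adjacent positions share a loop, so both states are represented by the same sequence.
\item[(S2)] In a short state, no agent is at her last position. Otherwise she could use the top loop, whose arcs have length $m$.
\end{itemize}

A \textit{route} of an agent is a run of consecutive positions, traversed in either direction, that starts at level $0$. Its \textit{height} is the largest absolute value of a level on it.

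\begin{lemma}\label{lem:climb}
Suppose that no certified tiling exists. Give each agent a route, such that all levels on these routes are nonnegative or all are nonpositive, and the starting positions form a short state. Let $p$ be an agent whose route has the smallest height. Then there is a short state in which $p$ is at the end of her route. If her route ends at level $0$, we can take all other agents at their starting positions.
\end{lemma}
\begin{proof}
Replace each level by the number of steps from $0$ to it in the ordered set $\Theta$. By Lemma \ref{lem:sweep}, this number changes by one in each step of a route. Let $H$ be its maximum on the route of $p$. Truncate every other route at its first visit to $H$. Lemma \ref{lem:mountain} moves all agents, through states, to their first visits to $H$.

Now take the rest of the route of $p$. If it does not end at $0$, extend it formally by a descent to $0$. This sequence and the reversed truncated routes all go from $H$ to $0$ within $[0,H]$, so Lemma \ref{lem:mountain} applies again after reflection. If the route was extended, stop when $p$ first reaches its true end. Otherwise, run to completion, which returns the other agents to their starting positions. By (S1), every state that we pass through is short.
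\end{proof}

\section{Bounding Subsidy for Subadditive Valuations}\label{sec:sub}
\begin{theorem}\label{thm:sub}
Suppose that every valuation is sign-subadditive, as is the case when every valuation is subadditive and globally nonnegative. For any cyclic orders of the items and the agents, Algorithm \ref{alg:cycle} computes in polynomial time an EQE1 tiling under Rule V and an $\EQcg$ tiling under Rule L. If marginal values lie in $[-1,1]$, the former achieves EQ with at most one dollar per agent and at most $n-1$ in total.
\end{theorem}

Fix either rule. By Lemmas \ref{lem:pay} and \ref{lem:cert}, it suffices to show that a certified tiling exists. We assume that none does.

Under this assumption, every negative arc has length at most $m-2$. Arcs of length $m$ are nonnegative by hypothesis. If agent $i$ had a negative arc of length $m-1$, then a neighboring arc of length $m$ would be a vertex of $G_i(0)$. Giving it to her, and empty arcs to all others, would satisfy (C1).

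A \textit{wall} of agent $i$ is a loop all of whose lattice points are arcs of negative value to her. If she has walls, let $\ell_i$ and $\lambda_i$ be the smallest and largest length of an arc on any of them. Walls are what can stop the agents from moving through nonnegative levels. The next lemma will let us start one agent beyond all her walls, so that the others have no room to reach theirs.

\begin{lemma}\label{lem:walls}
If agent $i$ has a wall, then $\ell_i+\lambda_i\ge m+1$.
\end{lemma}
\begin{proof}
Let $W$ and $W'$ be walls containing arcs of length $\lambda_i$ and $\ell_i$, respectively, and let $(s_0,s_1,s_2)$ be a train of $W,W'$. Whenever $s_2-s_0\le m$, the arc $(s_0,s_2)$ is a disjoint union of two negative arcs. It is then negative, so its length is at most $m-2$. Since $s_2-s_0$ changes by at most two in each step, it is either always at most $m-2$ or always at least $m+1$.

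In the first case, $(s_0,s_2)$ is a wall. Negative arcs are nonempty, so this wall contains an arc longer than $\lambda_i$, which is impossible. In the second case, consider a time when $s_2-s_1=\ell_i$. Then $m+1\le s_2-s_0\le\lambda_i+\ell_i$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sub}]
If some agent has a wall, let $q$ be such an agent with the smallest $\ell_q$. Call all other agents \textit{ordinary}. If nobody has a wall, all agents are ordinary. We give every agent a route with nonnegative levels.

\textbf{Routes of ordinary agents.} An ordinary agent $j$ starts at position $0$. If none of her levels is negative, her route ends at her last position. Otherwise, it ends at the position $h$ just before her first negative level. In this case $\theta_h=0$, and $\gamma_{h+1}$ is a contour of the separator just below $0$. Each link that it crosses has exactly one negative endpoint, and these endpoints form a wall. Hence
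\begin{equation}\label{eq:ordinary}
\text{every arc on the loop $\Sigma_{h+1}$ of agent $j$ has length at least $\ell_j-1$.}
\end{equation}

\textbf{Route of agent $q$.} Let $k$ be her smallest position such that $\theta_k,\dots,\theta_L$ are all nonnegative. It exists because $\theta_L=v_q(M)\ge0$, and Lemma \ref{lem:sweep} gives $\theta_k=0$. Her route goes from $k$ to $L$. We claim that
\begin{equation}\label{eq:special}
\text{the loop $\Sigma_k$ of agent $q$ contains an arc of length at least $\lambda_q$.}
\end{equation}
Let $W$ be a wall of $q$ containing an arc $w$ of length $\lambda_q$, and let $\eta$ be the separator just below $0$. By our choice of diagonals, each nonstationary step of $W$ is an edge of the triangulation or lies in a square with four negative corners. Thus $f_q<\eta$ on the whole curve $W$. On the other hand, $f_q\ge\eta$ on $R_k\cup\dots\cup R_L$, which is connected and contains both $\gamma_k$ and the top circle. So $\gamma_k$ is above $W$, and in particular $k\ge1$. By Lemma \ref{lem:order}, $W$ is not above $\gamma_k$. Now extend $w$ one item at a time until it equals $M$. This path of links must cross $\gamma_k$, and the head of a crossed link proves \eqref{eq:special}.

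\textbf{The starting state is short.} Let every ordinary agent use the bottom loop. If all agents are ordinary, the claim is immediate. Otherwise, write $\Sigma_k=(s,t)$ for the loop of $q$. Then $(s,\dots,s,t,\dots,t)$, with the change at agent $q$, is a train. We have $t-s\le m$, and equality at any time would give (C1).

\textbf{The contradiction.} Lemma \ref{lem:climb} gives a short state in which some agent $p$ is at the end of her route. By (S2), this is not her last position. Therefore $p$ is ordinary, she has a wall, and her route ends at level $0$. In particular $q$ exists, and we can take the state with $q$ at position $k$. Represent this state using the loops in \eqref{eq:ordinary} and \eqref{eq:special} for $p$ and $q$. In any train of these $n$ loops, there is a time when the arc of $q$ has length at least $\lambda_q$. At that time, the total length is at least
\[
\lambda_q+\ell_p-1\ \ge\ \lambda_q+\ell_q-1\ \ge\ m,
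\]
by the choice of $q$ and Lemma \ref{lem:walls}. So the state is not short, a contradiction.
\end{proof}

Both EQE1 and $\EQcg$ are preserved when all valuations are negated. Running the algorithm on $-v_1,\dots,-v_n$ therefore gives the same guarantees for superadditive valuations with $v_i(M)\le0$ for all $i$. Also, if some agent has $v_i(M)<0$, we can always give her every item and pay her $|v_i(M)|$. Thus a total subsidy of $\max\{n-1,\,-\min_iv_i(M)\}$ suffices for every profile of subadditive valuations.

\section{Bounding Subsidy for Sign-Consistent Valuations}\label{sec:sign}
We now drop subadditivity. An agent may have many walls of any length, but all agents have the same walls. We will move the agents past them one at a time.

\begin{theorem}\label{thm:sign}
Suppose that the valuations are sign-consistent. For any cyclic orders of the items and the agents, Algorithm \ref{alg:cycle} computes in polynomial time an EQE1 tiling under Rule V and an $\EQcg$ tiling under Rule L. If marginal values lie in $[-1,1]$, the former achieves EQ with at most one dollar per agent and at most $n-1$ in total.
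\end{theorem}
\begin{proof}
Fix either rule. Again, it suffices to show that a certified tiling exists. For each nonempty bundle, subtract $\delta>0$ from all its values if some agent values it negatively, and add $\delta$ otherwise. By Lemma \ref{lem:cert}(3), it is enough to treat these perturbed profiles. So we assume that every nonempty bundle has the same nonzero sign for all agents, and, for a contradiction, that no certified tiling exists.

First, we compare the agents at level $0$. Call an essential contour a \textit{zero contour} if its separator is next to $0$. All agents use the same triangulation. Along the homotopy $(1-\alpha)f_i+\alpha f_j$, $0\le\alpha\le1$, the value at a lattice point never equals a separator next to $0$. The level sets at these separators therefore move by an isotopy, and each contour keeps crossing the same links in the same order. The head of such a link is determined by the signs under Rule V and by the lengths under Rule L. Hence all agents have the same ordered list of loops of zero contours, with the same separators.

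By Lemma \ref{lem:sweep}, $\gamma_k$ is a zero contour exactly when one of $\theta_{k-1},\theta_k$ is $0$. So the zero contours alternately mark departures from level $0$ and returns to it. Consequently, all agents have the same number of positions at level $0$. We call them \textit{stops} and number them $0,\dots,r$. Moreover:
\begin{itemize}
\item There are loops $Z_0,\dots,Z_r$ such that $Z_h$ lies in the component of stop $h$ for every agent. Here $Z_0$ is the bottom loop, and $Z_h$ is the loop of the $2h$-th zero contour.
\item The levels after stop $h$ and before the next stop have one sign, which is the same for all agents. This also holds for the levels after stop $r$.
\end{itemize}

Next, we prove by induction that $(Z_h,\dots,Z_h)$ is short for every $h$. This is clear for $h=0$. Let $h<r$, and let $p$ be an agent whose route from stop $h$ to stop $h+1$ has the smallest height. Consider any short sequence $(Y_1,\dots,Y_n)$ in which every entry is $Z_h$ or $Z_{h+1}$, and at least one is $Z_h$. By Lemma \ref{lem:exchange}, all its cyclic shifts are short, so we may assume that $Y_p=Z_h$. The shifted sequence still represents a state, because both loops are available to every agent.

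Give each holder of $Z_h$ her route from stop $h$ to stop $h+1$, and each other agent the reverse route. Reversal does not change the height. By Lemma \ref{lem:climb}, the sequence remains short when $Y_p$ is replaced by $Z_{h+1}$. Repeating this step replaces all $n$ entries and completes the induction.

Finally, start all agents at stop $r$, with routes that end at their last positions. Lemma \ref{lem:climb} gives a short state in which some agent is at her last position. This contradicts (S2).
\end{proof}

Identical valuations are sign-consistent, and for them EQ with payment implies EF with the same payment.

\begin{corollary}\label{cor:identical}
Suppose that all agents have the same valuation, with marginal values in $[-1,1]$. Then an allocation that is both EQ and EF with at most one dollar per agent, and at most $n-1$ in total, can be computed in polynomial time.
\end{corollary}

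The proofs of both theorems use only the values of arcs, so they also apply to a divisible circle of length one. There, a valuation is a continuous function $u_i(s,t)$ on the real pairs $s\le t\le s+1$, such that $u_i(s+1,t+1)=u_i(s,t)$, $u_i(s,s)=0$, and $u_i(s,s+1)$ does not depend on $s$.

\begin{corollary}\label{cor:pie}
Suppose that either (1) no arc is positive for one agent and negative for another, or (2) for every agent, $u_i(0,1)\ge0$ and $u_i(s,t)\le u_i(s,x)+u_i(x,t)$ whenever $s\le x\le t\le s+1$. Then the circle has an exactly equitable division into $n$ possibly empty arcs, in any prescribed cyclic order of the agents.
\end{corollary}
\begin{proof}
Cut the circle into $m$ equal items, and take a certified tiling under Rule V. By Lemma \ref{lem:cert}(1), its gap is at most the largest difference in value between neighboring arcs. This tends to zero as $m\to\infty$, by uniform continuity. A convergent subsequence of the cut points gives the division.
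\end{proof}

\section{Conclusion and Future Work}
We showed that the optimal subsidy of one dollar per agent achieves equitability for globally nonnegative subadditive valuations and for sign-consistent valuations, for any number of agents and in polynomial time. Our edits may add an item, so the results do not decide whether EQ1 allocations, not necessarily contiguous, always exist in these two classes. Another direction is to characterize the sign patterns for which the subsidy is independent of $m$, since Proposition \ref{prop:super} shows that agreement on the sign of $M$ is not enough. It would also be interesting to determine what welfare can be guaranteed together with the optimal subsidy when valuations are not monotone.

\begin{thebibliography}{99}
\bibitem{AK} Sergey Avvakumov and Roman Karasev. Equipartition of a segment. \emph{Mathematics of Operations Research}, 48(1), 2023.

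\bibitem{Aziz} Haris Aziz. Achieving envy-freeness and equitability with monetary transfers. In \emph{Proceedings of the 35th AAAI Conference on Artificial Intelligence}, pages 5102--5109, 2021.

\bibitem{Bar} Siddharth Barman. Equitable partitions under combinatorial constraints. arXiv:2612.24049, 2026.

\bibitem{BV} Siddharth Barman and Paritosh Verma. Fair division beyond monotone valuations with applications to equitable graph partitioning. arXiv:2501.14609, 2025.

\bibitem{BSV} Umang Bhaskar, A.~R. Sricharan, and Rohit Vaish. Connected equitable cake division via Sperner's lemma. \emph{Information Processing Letters}, 2025.

\bibitem{BLV} Vittorio Bil\`o, Martin Loebl, and Cosimo Vinci. Approximately envy-free and equitable allocations of indivisible items for non-monotone valuations. Preprint, 2025.

\bibitem{BDNSV} Johannes Brustle, Jack Dippel, Vishnu~V. Narayan, Mashbat Suzuki, and Adrian Vetta. One dollar each eliminates envy. In \emph{Proceedings of the 21st ACM Conference on Economics and Computation}, pages 23--39, 2020.

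\bibitem{DS} Max Dupr\'e la Tour and Mashbat Suzuki. Subquadratic subsidies for nonnegative or nonpositive valuations. arXiv:2609.08272, 2026.

\bibitem{GPY} Jacob~E. Goodman, J\'anos Pach, and Chee~K. Yap. Mountain climbing, ladder moving, and the ring-width of a polygon. \emph{American Mathematical Monthly}, 96(6):494--510, 1989.

\bibitem{HS} Daniel Halpern and Nisarg Shah. Fair division with subsidy. In \emph{Proceedings of the 12th International Symposium on Algorithmic Game Theory}, pages 374--389, 2019.

\bibitem{HHSY} Hadi Hosseini, Vishwa Prakash HV, Aditi Sethia, and Jatin Yadav. The landscape of almost equitable allocations. arXiv:2511.07395, 2025.

\bibitem{LMS} Xinhang Lu, Simon Mackenzie, and Mashbat Suzuki. Optimal subsidy bounds for goods and chores: One dollar each suffices. arXiv:2607.10089, 2026.

\bibitem{Reeb} Georges Reeb. Sur les points singuliers d'une forme de Pfaff compl\`etement int\'egrable ou d'une fonction num\'erique. \emph{Comptes Rendus de l'Acad\'emie des Sciences}, 222:847--849, 1946.

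\bibitem{Suk} Warut Suksompong. Fairly allocating contiguous blocks of indivisible items. \emph{Discrete Applied Mathematics}, 260:227--236, 2019.

\bibitem{WW} Yuanyuan Wang and Tianze Wei. Achieving equitability with subsidy. arXiv:2505.23251, 2025.

\bibitem{Whit} James~V. Whittaker. A mountain-climbing problem. \emph{Canadian Journal of Mathematics}, 18:873--882, 1966.
\end{thebibliography}

\end{document}
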